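# Limits on Testing Hamiltonians at Long Times

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how hard it is to decide whether an $n$-qubit unitary $U$ equals $e^{-iHt}$ for a local Hamiltonian $H$, with $t$ arbitrarily large, or is at constant normalized Frobenius distance from every such evolution. Cedillo Vayson de Pradenne, Cotler and Huang learn the direction of $H$ from random product-state probes whenever $H$ has a commutator gap. They leave soundness against arbitrary unitaries open.

We show that their probes cannot give soundness in general. For a Gaussian two-local ensemble with inverse-polynomially weak fields, which their algorithm learns, a tester that uses these probes and works at all times needs $2^{\Omega(n)}$ queries. With maximally entangled inputs and unlimited computation, $O(n^{k+1})$ queries suffice for all $k$-local evolutions. If quantum-secure pseudorandom functions exist in $\mathsf{NC}^1$, no polynomial-time tester works at all times in the worst case, even for one-dimensional Hamiltonians with a commutator gap. For bounded-weight interactions without geometric locality, this hardness holds already at times $2^{O(n^2)}$.

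## 1 Introduction

A Hamiltonian learning algorithm assumes that the device it examines is running a local Hamiltonian. Can this assumption be checked when only one evolution $U$ is available, at an unknown and possibly very long time?

Cedillo Vayson de Pradenne, Cotler and Huang [CCH26] solved the learning problem in this setting for broad random ensembles. They show that $H$ is the only approximately conserved operator in a local search space, and they recover it as the null vector of a data matrix. The cost does not grow with $t$. Their theorem is a promise result, and they ask whether it can be made sound against unitaries far from every local Hamiltonian evolution. When $t\le T$, their tools give a tester of cost $\operatorname{poly}(n,T)$: learn $H$ to accuracy $O(1/T)$, fit a time, and check the overlap with $U$. The issue is whether testing, like learning, can be done at a cost independent of $T$.

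Our starting point is that at unbounded times the eigenphases of $U$ are unconstrained. Being a local evolution is then a property of the *eigenbasis* of $U$. This has two consequences. There are only $\exp(\operatorname{poly}(n))$ essentially different eigenbases of local Hamiltonians, which leads to a tester with few queries. However, the eigenbasis can be decided by exponentially small energy splittings, which approximate conservation laws do not detect. We use such splittings to hide the eigenbasis, first from random product states and then from all efficient algorithms.

Earlier Hamiltonian property testers choose their own evolution times and measure distance between generators [BCO24, ADE24, KK26]. At uncontrolled times, constant-local evolutions can be efficiently distinguished from Haar-random unitaries [CSM+25]. Neither line of work gives soundness against all far unitaries. Appendix A gives a fuller comparison.

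## 2 Results

### 2.1 Setup and notation

Let $d=2^n$. We write $\|A\|$ for the operator norm, $\|A\|_2^2=\frac1d\operatorname{tr}A^\dagger A$, and $\|A\|_1=\frac1d\operatorname{tr}|A|$. For a family $\mathcal V$ of nonidentity Pauli strings with real span $\mathcal O_{\mathcal V}$, the *commutator gap* of $H\in\mathcal O_{\mathcal V}$ is
$$\pi_H=\min\{\|[A,H]\|_2^2:\ A\in\mathcal O_{\mathcal V},\ \|A\|_2=1,\ \operatorname{tr}AH=0\}.$$
For bounded-weight families, the algorithm of [CCH26] is efficient when the normalized Hamiltonian has $\pi_H\ge1/\operatorname{poly}(n)$. Its inputs are *random probes*: product states whose qubits are independent and uniform over the six Pauli eigenstates.

Let $\mathcal P_k$ consist of all nonidentity strings of weight at most $k$, and set
$$\mathcal E(\mathcal V)=\{e^{i\varphi}e^{-iH}:\ H\in\mathcal O_{\mathcal V},\ \varphi\in\mathbb R\}.$$
The norm of $H$ is unrestricted, so this set contains the evolutions at all times. Distances are measured in $\|\cdot\|_2$.

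A *tester against $\mathcal P_k$* for a class of Hamiltonians satisfies two conditions.

- **Completeness.** For each $H$ in the class and each $T\ge1$, it accepts $e^{-iHt}$ with probability at least $2/3$, where $t$ is uniform in $[0,T]$. For an ensemble, the probability also includes the choice of $H$.
- **Soundness.** It accepts with probability at most $1/3$ each unitary at distance at least $1/10$ from $\mathcal E(\mathcal P_k)$.

Its cost may not depend on $T$, unless we say otherwise.

### 2.2 Random probes do not give soundness

Take $n=2\nu$ qubits, forming a main leg $1,\dots,\nu$ and a side leg $1',\dots,\nu'$. Let
$$H=\sum_{b<\nu}J_bZ_bZ_{b+1}+\sum_b\left(g_bX_b+g'_bX_bZ_{b'}\right),\tag{1}$$
with independent coefficients $J_b\sim\mathcal N(0,1)$ and $g_b,g_b'\sim\mathcal N(0,\nu^{-14})$.

**Theorem 1 (Probe lower bound, informal).** *The ensemble (1) has an inverse-polynomial commutator gap with high probability. Any tester for it that feeds only random probes to $U$ needs $2^{\Omega(n)}$ queries. This holds even if the tester knows $H$, repeats its probes, and measures all outputs jointly.*

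The precise statement is Theorem C.1. The eigenstates of (1) are dressed superpositions of a spin configuration and its global flip. We change the relative phase in these superpositions at random, which moves $U$ far from every local evolution. A random probe has appreciable amplitude on at most one of the two configurations, so it misses the change.

### 2.3 Entangled queries suffice

**Theorem 2 (Query-efficient tester, informal).** *For fixed $k\ge2$ and unlimited computation, $O(n^{k+1})$ copies of the Choi state of $U$ suffice to test membership in $\mathcal E(\mathcal P_k)$ at constant distance. No commutator gap or bound on the time is needed.*

Theorem B.1 gives the general bound, which is $O(n^2)$ for the dense nearest-neighbor family on a chain or square lattice. Theorems 1 and 2 separate random probes from entangled inputs exponentially on the same testing problem.

### 2.4 Efficient testing is impossible in the worst case

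**Theorem 3 (Computational lower bounds, informal).** *Assume that quantum-secure pseudorandom functions exist in $\mathsf{NC}^1$. Allow adaptive queries to $U$, $U^\dagger$ and their controlled versions.*

1. *For a one-dimensional finite-range Pauli family, no tester running in time $\operatorname{poly}(n)$ is complete for all $H$ with $\pi_H\ge8/n^2$.*
2. *For a bounded-weight family without geometric locality, no tester that is given $T$ and runs in time $\operatorname{poly}(n,\log T)$ is complete for all $H$ with $\|H\|\le2$ and $\pi_H\ge3$.*

The precise statement is Theorem D.2. In part 1, very weak couplings run a reversible computation on the side leg. The computation occurs only virtually, so its intermediate states stay hidden. Its answer decides whether one qubit is diagonalized in the $X$ or the $Z$ basis. Frobenius distance is measured at infinite temperature, so the computation must work from every initial configuration.

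## 3 Discussion

A commutator gap makes long-time learning efficient, but by itself it does not make long-time testing efficient. Polynomially many queries can certify a local evolution at any time. In general, random probes cannot supply these queries, and under a standard assumption no choice of queries can be processed efficiently.

The lower bounds have limits. Theorem 1 and Theorem 3(1) take $T\to\infty$ at fixed $n$, and only Theorem 3(2) has an explicit time. Theorem 1 concerns random probes and does not cover product states chosen by the tester. Theorem 3 uses finely tuned Hamiltonians, with gaps measured in search families that omit some low-weight strings. We do not know whether dense Hamiltonians with identically distributed Gaussian coefficients can be tested efficiently.

# Appendices

**Roadmap for appendices.**

- Appendix A reviews related work and credits the tools we use.
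- Appendix B counts local eigenbases, constructs the tester, and gives a criterion for being far from all local evolutions.
- Appendix C proves the probe lower bound.
- Appendix D proves the computational lower bounds.

## A Related work

Hamiltonian property testing was introduced in [BCO24]. Efficient testers for normalized Frobenius distance between generators appear in [BCO24, ADE24, KK26], and lower bounds on evolution time in [ELZ26, ACC+26]. These works assume Hamiltonian dynamics with adjustable times.

The closest works at long times are [CCH26, CSM+25, MCSH25]. Mao, Cui, Schuster and Huang [MCSH25] imitate the long-time dynamics of known commuting Hamiltonians using pseudorandom eigenphases. They also show that other long-time dynamics solve $\mathsf{PSPACE}$-complete problems. Pseudorandom eigenphases cannot fool a tester in our sense, because all choices of eigenphases lie in the closure of $\mathcal E(\mathcal P_k)$. We need a pseudorandom eigenbasis.

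Generic absence of spectral resonances for local Hamiltonians was proved by Lee, Pilatowsky-Cameo and Choi [LPC26]. We prove the version we need in Lemma B.2 and claim no novelty for it. The last step of our tester is the quantum OR argument of [HLM17]. Appendix C uses the Ising edge modes of [Kit01] and the standard rotation between nearby spectral projectors [Kat66]. Appendix D follows the logic of natural proofs [RR97]. It uses register programs [BC92], an asynchronous clock in the style of [Mar90], and the simulation of random functions by limited independence [Zha12].

## B Local eigenbases and the tester

For an ordering of the qubits, let
$$\mathcal V_{\rm path}=\{X_1\}\cup\{Z_i:i\le n\}\cup\{X_iX_{i+1},X_iZ_{i+1}:i<n\}.$$

**Theorem B.1.** *Let $\mathcal V\supseteq\mathcal V_{\rm path}$, $N=|\mathcal V|$ and $0<\varepsilon<1$. There is a measurement on $O(N(n+\log(1/\varepsilon))/\varepsilon^2)$ copies of the Choi state of $U$ that accepts every $U\in\mathcal E(\mathcal V)$ and rejects every $U$ at distance at least $\varepsilon$ from $\mathcal E(\mathcal V)$, each with probability at least $2/3$.*

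### B.1 From evolutions to eigenbases

Call a traceless $H$ with eigenvalues $E_1,\dots,E_d$ *nonresonant* if every $m\in\mathbb Z^d$ with $\sum_jm_jE_j=0$ is constant. Its spectrum is then simple, and the differences $E_j-E_k$ with $j\ne k$ are distinct.

**Lemma B.2.** *If $\mathcal V\supseteq\mathcal V_{\rm path}$, almost every $H\in\mathcal O_{\mathcal V}$ is nonresonant.*

*Proof.* For nonconstant $m$, the product $\prod_{\sigma\in S_d}\sum_jm_{\sigma(j)}E_j$ is a polynomial in the coefficients of $H$. So one nonresonant example suffices. We construct one by induction on $n$, also requiring that $P=X_n$ have no zero off-diagonal entry in its eigenbasis. For $n=1$ take $X+Z$.

Given $H$, choose real eigenvectors, add a qubit, and set
$$H'=H\otimes I+\omega\,I\otimes Z+P\otimes(\alpha X+\beta Z),$$
with $\omega$ transcendental over the field generated by the $E_j$ and $P_{jk}$. The levels $E_j+s\omega$, $s=\pm1$, continue to analytic functions $E_{js}(\alpha,\beta)$.

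Suppose $\sum m_{js}E_{js}\equiv0$. The constant term and the nonresonance of $H$ give $m_{js}=\bar m+sa_j$ with $\bar m$ independent of $j$. The coefficient of $\alpha^2$ is
$$\sum_{j,k}\frac{P_{jk}^2(a_j+a_k)}{E_j-E_k+2\omega}.$$
It must vanish as a rational function of $\omega$, so $a_j+a_k=0$ for all $j\ne k$. If $n\ge2$, this forces $a=0$. If $n=1$, the coefficient of $\beta$ is $2a_1(P_{11}-P_{22})$ with $P_{11}\ne P_{22}$, and again $a=0$.

Now consider the entries of $X_{n+1}$ in the eigenbasis of $H'$. Between $(j,s)$ and $(j,-s)$ the entry is $1$ at the origin. For $j\ne k$, the entries from $(j,s)$ to $(k,s)$ and to $(k,-s)$ have first-order terms
$$\frac{4s\omega P_{jk}\,\alpha}{4\omega^2-(E_j-E_k)^2}\qquad\text{and}\qquad\frac{2sP_{jk}\,\beta}{E_j-E_k}.$$
None of these countably many analytic functions vanishes identically. Almost every small $(\alpha,\beta)$ therefore completes the induction. ∎

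For $H$ with simple spectrum, let $\Pi_H$ delete the off-diagonal entries of a matrix in the eigenbasis of $H$. This is an orthogonal projection for $\|\cdot\|_2$ and a contraction for $\|\cdot\|$. Put $D_H(U)=\|U-\Pi_HU\|_2$.

**Lemma B.3.** *If $\mathcal V\supseteq\mathcal V_{\rm path}$, then for every unitary $U$,*
$$\inf_HD_H(U)\le\operatorname{dist}(U,\mathcal E(\mathcal V))\le\sqrt2\,\inf_HD_H(U),$$
*where $H$ ranges over the elements of $\mathcal O_{\mathcal V}$ with simple spectrum.*

*Proof.* Such $H$ are dense, and $\Pi_H$ fixes $e^{i\varphi}e^{-iH}$. This gives the first inequality.

If $H$ is nonresonant, the numbers $E_j-E_1$, $j>1$, are rationally independent. By Kronecker's theorem, every unitary diagonal in its eigenbasis lies in the closure of $\mathcal E(\mathcal V)$. By Lemma B.2 and continuity of eigenvectors, the same holds for every $H$ with simple spectrum. The nearest diagonal unitary to $U$ has squared distance
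$$2-\tfrac2d\textstyle\sum_j|U_{jj}|\le2-\tfrac2d\sum_j|U_{jj}|^2=2D_H(U)^2.\qquad∎$$

### B.2 Counting eigenbases

Eigenvectors can vary arbitrarily fast with $H$, so a grid of coefficients does not cover them. We use algebraic degree instead.

**Lemma B.4.** *For $0<\delta<1$, the maps $\Pi_H$ with $H\in\mathcal O_{\mathcal V}$ of simple spectrum contain a $\delta$-net of size $\exp O(N(n+\log(1/\delta)))$, in the norm induced by $\|\cdot\|_2$.*

*Proof.* The range of $\Pi_H$ is spanned by $I,H,\dots,H^{d-1}$. With $G_{ab}=\operatorname{tr}H^{a+b}$,
$$\Pi_HA=\sum_{a,b=0}^{d-1}H^a\,(G^{-1})_{ab}\operatorname{tr}(H^bA).$$
In the Pauli basis, each of the $d^4$ entries of $\Pi_H$ thus has the form $p/\det G$ and lies in $[-1,1]$. Here $p$ and $\det G>0$ are real polynomials of degree at most $d^2$ in the $N$ coefficients.

Consider all polynomials $p-\tau\det G$, where $\tau\in[-1,1]$ is a multiple of $\delta/d^2$. There are at most $3d^6/\delta$ of them. If two Hamiltonians give them all the same signs, their projections differ by at most $\delta/d^2$ per entry, hence by at most $\delta$ in norm. Finally, $s\ge N$ polynomials of degree at most $D$ in $N$ real variables have at most $(CDs/N)^N$ sign patterns, for an absolute constant $C$ [War68, PR93]. ∎

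*Proof of Theorem B.1.* Take an $\varepsilon/4$-net $\{\Pi_i\}$, with associated distances $D_i$. Each $\Pi_i$ acts as a projector on Choi states, and the Choi state of $U$ fails this projector with probability $D_i(U)^2$. By Lemma B.3, some $i$ has $D_i(U)^2\le\varepsilon^2/4$ if $U\in\mathcal E(\mathcal V)$. If $U$ is $\varepsilon$-far, every $i$ has $D_i(U)^2\ge\varepsilon^2/2$.

On $q$ copies, let $R_i$ project onto at most $3\varepsilon^2q/8$ failures of $\Pi_i$. By the Chernoff bound, $R_i$ distinguishes these two failure rates with error at most $\eta=e^{-\Omega(q\varepsilon^2)}$. Measure $\Lambda=\sum_iR_i$ and accept if the outcome is at least $1/100$.

A far unitary is accepted with probability at most $100\eta$ times the size of the net, by Markov's inequality. For completeness, let $Q$ be the rejecting projector. Since $QR_iQ\preceq Q\Lambda Q$, we have $\|QR_i\|\le1/10$. A member of $\mathcal E(\mathcal V)$ is thus rejected with probability at most $(1/10+\sqrt\eta)^2$. Lemma B.4 gives the stated $q$. ∎

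### B.3 Unitaries far from all local evolutions

**Lemma B.5.** *Let a unitary $U$ be a function of independent random variables, where changing the $i$th changes $U$ by at most $c_i$ in $\|\cdot\|_1$. Suppose that an independent copy $U'$ satisfies $\mathbb E\|[U,U']\|_2^2\ge1/2$. Then for $k\ge2$,*
$$\Pr\left[\operatorname{dist}(U,\mathcal E(\mathcal P_k))<\tfrac1{10}\right]\le\exp\Big(O(n|\mathcal P_k|)-\Omega\big(1/\textstyle\sum_ic_i^2\big)\Big).$$

*Proof.* Fix $H$ with simple spectrum. The contractions $\Pi_HU$ and $\Pi_HU'$ commute, so $\|[U,U']\|_2\le2D_H(U)+2D_H(U')$. Hence $\mathbb E D_H(U)^2\ge1/32$.

For unitaries $V_1,V_2$, the identity $D_H(V)^2=1-\|\Pi_HV\|_2^2$ gives
$$|D_H(V_1)^2-D_H(V_2)^2|\le\|\Pi_H(V_1+V_2)\|\,\|V_1-V_2\|_1\le2\|V_1-V_2\|_1.$$
By McDiarmid's inequality, $D_H(U)\ge1/8$ except with probability $\exp(-\Omega(1/\sum c_i^2))$. Take a union bound over a $1/50$-net from Lemma B.4, and apply Lemma B.3. ∎

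We will verify the commutator hypothesis using one identity. For anticommuting Hermitian unitaries $Q,Q'$ and independent uniform angles,
$$\mathbb E\|[e^{i\theta Q},e^{i\theta'Q'}]\|_2^2=4\,\mathbb E\sin^2\theta\sin^2\theta'=1.\tag{2}$$

## C The lower bound for random probes

**Theorem C.1.** *Let $H$ be drawn from (1), and let $\mathcal V$ consist of its Pauli terms.*

1. *With probability $1-o(1)$, $\pi_H\ge1/\operatorname{poly}(n)$, both before and after rescaling to $\|H\|_2^2=n$.*
2. *Let $2\le k\le n/20$. Suppose a tester for this ensemble against $\mathcal P_k$ receives the coefficients of $H$, descriptions of $q$ independent random probes $\psi_i$, and $q$ copies of each $U\psi_i$. Then $q\ge2^{\Omega(n)}$.*

The side spins $z_b=\pm1$ are conserved. In sector $z$, the Hamiltonian $H_z$ is an Ising chain with fields $g_b(z)=g_b+g'_bz_b$. Define
$$\gamma_{2b-1}=X_1\cdots X_{b-1}Z_b,\qquad\gamma_{2b}=X_1\cdots X_{b-1}Y_b.$$
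Then $H_z=\frac i2\sum_{j,l}a_{jl}\gamma_j\gamma_l$, where $a$ is antisymmetric and tridiagonal with superdiagonal $(g_1(z),J_1,g_2(z),\dots,g_\nu(z))$.

Put $Q_0=i\gamma_1\gamma_{2\nu}$ and $Q_1=\gamma_{2\nu}$. These operators anticommute. Each flips all the main spins in the $Z$ basis and commutes with every $Z_bZ_{b+1}$.

### C.1 Eigenvectors and eigenphases

With probability $1-o(1)$, the numbers $0,|J_1|,\dots,|J_{\nu-1}|$ are pairwise at least $\nu^{-3}$ apart, and $|g_b|+|g_b'|\le\nu^{-6}$ for all $b$. Call such coefficients *regular*.

**Lemma C.2.** *For regular coefficients and large $\nu$, there are unitaries $W_z$ with*
$$W_z^\dagger H_zW_z=\xi_0(z)Q_0+\sum_{b=1}^{\nu-1}\xi_b(z)Z_bZ_{b+1},$$
*where the $\pm\xi_b(z)$ are the eigenvalues of $ia$. For every $r$, the operator $W_z^\dagger$ is within $O(2^{-r})$ in operator norm of an operator that flips at most $r$ spins.*

*Proof.* Divide the Majorana indices into blocks $B_0=\{1\}$, $B_b=\{2b,2b+1\}$ for $0<b<\nu$, and $B_\nu=\{2\nu\}$. An operator $\gamma_j$ with $j\in B_b$ flips exactly the first $b$ spins. Write $a=a_0+v$. The part $a_0$ contains the $J_b$ and is block diagonal. The part $v$ links adjacent blocks and has $\|v\|\le\nu^{-6}$.

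For each distinct eigenvalue $\mu$ of $a_0$ and complex $|\zeta|\le2$, let $P_\mu(\zeta)$ be the Riesz projector of $a_0+\zeta v$ for the circle of radius $\nu^{-3}/2$ about $\mu$. The Neumann series gives $\|P_\mu(\zeta)-P_\mu(0)\|=O(\nu^{-3})$. Define
$$R=\sum_\mu P_\mu(\zeta)P_\mu(0),\quad S=R(R^{\mathsf T}R)^{-1/2},\quad M=\log S,\quad W(\zeta)=\exp\Big(\tfrac14\sum_{j,l}M_{jl}\gamma_j\gamma_l\Big).$$
We have $\|R-I\|=O(\nu^{-2})$. All these functions are therefore analytic, $\|M\|=O(\nu^{-2})$, and $\|W(\zeta)^{-1}\|=O(1)$.

Since $P_\mu^{\mathsf T}=P_{-\mu}$, the matrix $R^{\mathsf T}R$ commutes with every $P_\mu(0)$. At $\zeta=1$, it follows that $S$ is real orthogonal and $P_\mu(1)S=SP_\mu(0)$. Thus $S^{\mathsf T}aS$ is block diagonal for $B_1,\dots,B_{\nu-1}$ and $B_0\cup B_\nu$. The unitary $W_z=W(1)$ implements $S$ on the Majorana operators, which proves the first claim.

Consider the analytic matrix functions whose $\zeta^r$ coefficient links only blocks at distance at most $r$, for every $r$. They form an algebra that is closed under transposition and uniform limits. It contains the resolvents above, and hence $M$. A product $\gamma_j\gamma_l$ with $j\in B_b$ and $l\in B_c$ flips $|b-c|$ spins. So the $\zeta^r$ coefficient of $W(\zeta)^{-1}$ flips at most $r$ spins. Its norm is $O(2^{-r})$ by Cauchy's estimate. Truncating the series proves the second claim. ∎

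**Lemma C.3.** *Almost surely, the $\nu2^\nu$ positive eigenvalues of the matrices $ia$, over all sectors $z$, are rationally independent.*

*Proof.* These are the positive eigenvalues of the symmetric tridiagonal matrices with zero diagonal and off-diagonal entries $|g_1(z)|,|J_1|,\dots,|g_\nu(z)|$. Regard $|J_b|$ and $|g_b\pm g'_b|$ as free positive parameters. They have a joint density. Each matrix has simple spectrum, so its ordered eigenvalues are analytic on the positive orthant. It suffices to prove that these functions are linearly independent.

We use induction, the case $\nu=1$ being clear. Fix the parameters of sites $2,\dots,\nu$ so that the positive eigenvalues $e_k(z')$ of the shorter chains are all distinct, where $z=(z_1,z')$. Take $x_\pm=|g_1\pm g_1'|$ larger than all of them, and write $x=x_{z_1}$. To second order in $J_1$, the positive eigenvalues in sector $z$ are
$$x+J_1^2\sum_kw_k\Big(\frac1{x-e_k}+\frac1{x+e_k}\Big)\qquad\text{and}\qquad e_k+J_1^2w_k\Big(\frac1{e_k-x}+\frac1{e_k+x}\Big).$$
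Here $w_k=w_k(z')>0$, because an eigenvector of such a tridiagonal matrix has a nonzero first entry. A linear relation with coefficients $m_{z,0}$ and $m_{z,k}$ gives
$$\sum_{z}\sum_{k\ge1}w_k(z')\left(\frac{m_{z,0}-m_{z,k}}{x_{z_1}-e_k(z')}+\frac{m_{z,0}+m_{z,k}}{x_{z_1}+e_k(z')}\right)=0$$
for all large $x_+,x_-$. The poles in each variable are distinct, so every coefficient vanishes. ∎

### C.2 Two indistinguishable distributions

Fix regular coefficients satisfying Lemma C.3, and let $W=\bigoplus_zW_z$. For a function $f:\{\pm1\}^\nu\to\{0,1\}$, define
$$U_f=W\Big(\bigoplus_zV_z\Big)W^\dagger,\qquad V_z=\exp\Big(i\theta_0(z)Q_{f(z)}+i\sum_{b=1}^{\nu-1}\theta_b(z)Z_bZ_{b+1}\Big),$$
with independent uniform angles. By Weyl's equidistribution theorem, $e^{-iHt}$ converges in law to $U_0$ as $T\to\infty$.

**Lemma C.4.** *For every $f$, the data in Theorem C.1 distinguish $U_f$ from $U_0$ with advantage at most $q^22^{-\Omega(n)}$.*

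*Proof.* Two independent probes place a given qubit in the same $Z$ eigenstate with probability $1/18$. By Hoeffding's inequality, the following hold except with probability $q^22^{-\Omega(n)}$.

- Any two probes, equal or distinct, place more than $\nu/20$ main qubits in the same $Z$ eigenstate.
- Every probe has at least $\nu/2$ side qubits outside the $Z$ basis.

Let $\mathcal C$ be the set of main-leg configurations within Hamming distance $r=\lfloor\nu/40\rfloor$ of the support of some probe. By the first property, $\mathcal C$ does not contain both a configuration $c$ and its global flip $\bar c$. By Lemma C.2, each $W^\dagger\psi_i$ is within $O(2^{-r})$ of its projection onto $\mathcal C$.

Let $\Psi$ be the tensor product of all $q^2$ vectors $W^\dagger\psi_i$, counting copies. Project every main register onto $\mathcal C$, and project the $q^2$ side registers onto pairwise distinct values. By the second property, two given side registers agree with probability at most $2^{-\nu/2}$. The projected vector $\widetilde\Psi$ is therefore within $O(q^2(2^{-r}+2^{-\nu/4}))$ of $\Psi$.

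Apply $\bigoplus_zV_z$ to every register of $|\widetilde\Psi\rangle\langle\widetilde\Psi|$ and average over the angles. We claim that the result does not depend on $f$. Expand in the computational basis. The average factors over sectors, and each sector occurs at most once in the ket and once in the bra. A sector occurring on one side only contributes $\mathbb EV_z=0$. A sector occurring on both sides contributes a matrix element of $\mathbb E\,V_z|c\rangle\langle c'|V_z^\dagger$ with $c,c'\in\mathcal C$.

Averaging over $\theta_1,\dots,\theta_{\nu-1}$ makes this zero unless $c'\in\{c,\bar c\}$, and $\bar c$ is excluded. For $c'=c$ the average is $\frac12(|c\rangle\langle c|+|\bar c\rangle\langle\bar c|)$, for both $Q_0$ and $Q_1$. This proves the claim. The remaining conjugation by $W$ does not depend on $f$. ∎

*Proof of Theorem C.1.* We use the following result of [CCH26, Appendix C.1]. Suppose that $N$ Pauli terms have a connected anticommutation graph, that distinct anticommuting pairs have distinct products up to phase, and that $\|H\|_2^2=n$. If the coefficient magnitudes range from $h_{\min}$ to $h_{\max}$, then
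$$\pi_H\ge\frac{16h_{\min}^4}{h_{\max}^2N^2(1+Nh_{\max}^2/n)}.$$
In (1) the graph is connected, and the products are the distinct strings $Y_bZ_{b\pm1}$ and $Y_bZ_{b\pm1}Z_{b'}$. With probability $1-o(1)$, all coefficient magnitudes lie in $[\nu^{-9},\nu]$. Rescaling costs only a polynomial factor, which proves part 1.

For part 2, choose $f$ uniformly. The sectors of $U_f$ are independent, and changing one changes $U_f$ by at most $2\cdot2^{-\nu}$ in $\|\cdot\|_1$. Two independent copies use different $Q$'s in a given sector with probability $1/2$. By (2), Lemma B.5 applies with $\sum c_i^2=4\cdot2^{-n/2}$.

For $k\le n/20$ we have $|\mathcal P_k|\le2^{0.4n}$. So $U_f$ is $1/10$-far from $\mathcal E(\mathcal P_k)$ with probability $1-o(1)$, and the tester accepts it with probability at most $1/3+o(1)$. Letting $T\to\infty$ in the completeness condition shows that it accepts $U_0$ with probability at least $2/3-o(1)$. Lemma C.4 now forces $q\ge2^{\Omega(n)}$. ∎

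## D Computational lower bounds

**Assumption D.1.** There is a pseudorandom function family $\{0,1\}^\lambda\to\{0,1\}$, computed from the key and input by uniform formulas of depth $O(\log\lambda)$, that is secure against polynomial-time quantum algorithms making classical queries.

Such families follow from quantum hardness of ring learning with errors, with suitable parameters [BPR12].

On the two-leg ladder, put $H_{\rm I}=\sum_bZ_bZ_{b+1}+\sum_bX_b$, acting on the main leg. Let $\mathcal V_R$ consist of its terms and all strings that are supported on $R$ consecutive rungs and act nontrivially on both legs. Separately, with one distinguished qubit $0$, let
$$\mathcal V_*=\{Z_0\}\cup\{X_0\otimes Q:\ Q=I\text{ or }Q\in\mathcal P_{49}\}.$$

**Theorem D.2.** *There is an absolute constant $R$ such that, under Assumption D.1, the following hold for every fixed $k\ge2$. Testers may query $U$, $U^\dagger$ and their controlled versions.*

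1. *There is no $\operatorname{poly}(n)$-time tester against $\mathcal P_k$ for the class of $H\in\mathcal O_{\mathcal V_R}$ with $\|H-H_{\rm I}\|\le2^{-n}$. For large $n$, every such $H$ has $\pi_H\ge8/n^2$.*
2. *There is no $\operatorname{poly}(n)$-time tester against $\mathcal P_k$ for the class of $H\in\mathcal O_{\mathcal V_*}$ with $\|H\|\le2$ and $\pi_H\ge3$, even if completeness is required only for one known $T=2^{O(n^2)}$.*

### D.1 A program that needs no initialization

Restrict the pseudorandom function to inputs of $m=\lceil C\log_2\lambda\rceil$ bits by padding with zeros, and call the result $F$. Its truth table has polynomial size and is indistinguishable from a uniform table. Both constructions below use between $\lambda$ and $\lambda^c$ qubits for large $\lambda$, with $c$ independent of $C$. We choose $C$ so that $2^m\ge n^{k+4}$.

**Lemma D.3.** *For each key there are reversible gates $P_0,\dots,P_{L-1}$ on three work bits $w$ and a flag bit $p$ with the following properties.*

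1. *Gate $P_l$ reads at most one input bit $y_{o_l}$, and $P_{L-1}\cdots P_0=X_p^{F(y)}$.*
2. *The length is $L=4a+1$ for an integer $a$, with $\lambda\le L\le\lambda^{O(1)}$. Only $P_0$ and $P_{2a}$ touch the flag, and only as a target.*
3. *The indices $o_l\in\{0,\dots,m-1\}$ do not depend on the key. Cyclically, they change by at most one per step, and never in two consecutive steps.*

*Proof.* By [BC92], a depth-$D$ arithmetic formula over $\mathbb F_2$ gives at most $4^D$ instructions $w_i\leftarrow w_i+uw_j$, with $i\neq j$ and $u$ a variable or constant, whose net effect is $w_1\leftarrow w_1+Fw_2$ on every initial $w$. Substitute the key. Run this program, flip $w_2$, run it again, and flip $w_2$. The resulting program $\mathsf A$ adds $F$ to $w_1$.

Now add $w_1$ to $p$, run $\mathsf A$, add $w_1$ to $p$, and run $\mathsf A$. This restores $w$ and adds $F$ to $p$. Inserting identity gates gives the remaining properties. ∎

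### D.2 Running the program on a line

Take a ring of $L$ data bits, a ring of $L$ three-bit work registers, and one flag. Define a step $\Phi$ as follows. First, for each $l$, *station* $l$ applies $P_l$ to work position $l$ and the flag, reading data position $l+o_l$. These operations commute. Then both rings rotate forward by one position.

The work register starting at position $i$ always reads the window $(y_i,\dots,y_{i+m-1})$ of the initial data. In $L$ steps it undergoes a cyclic shift of the program. The product of a cyclic shift is unchanged, because every gate commutes with $X_p$. Therefore
$$\Phi^L=X_p^{f(y)},\qquad f(y)=\bigoplus_{i\in\mathbb Z_L}F(y_i,\dots,y_{i+m-1}).\tag{3}$$

**Lemma D.4.** *The bits can be arranged on a line so that $\Phi=G_\ell\cdots G_0$, where each $G_j$ acts on an interval of bounded length and $G_i,G_j$ have disjoint supports for $|i-j|\ge2$. Each $G_j$ consists of stations and key-independent permutations of the bits other than the flag.*

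*Proof.* Place work position $l$ at the site equal to the cyclic distance from $l$ to $a$. Stations $0$ and $2a$ share a site, where we put the flag. Lifted to $\mathbb Z$, the sequence $l+o_l$ has increments in $\{0,1,2\}$ and no two consecutive zero increments. Place data position $i$ with the first station for which $l+o_l\ge i$. Each site then holds $O(1)$ bits, each station has bounded range, and the rotations move every bit a bounded distance.

A permutation with bounded displacement has a bounded-range circuit of depth two. Indeed, cut the line into sufficiently long blocks of constant length. Equally many bits cross each cut in each direction, so exchange them and then permute within the blocks. Thus $\Phi$ has constant depth and gates of some constant range $r$.

Assign a gate with leftmost bit $x$ in layer $\tau$ to group $\lfloor(x+r\tau)/B\rfloor$. Among overlapping gates, a later gate never gets a smaller group. For a large constant $B$, groups at least two apart are disjoint. Let $G_j$ be the ordered product of group $j$. ∎

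Insert clock bits $x_1,\dots,x_\ell$, with $x_j$ next to $G_j$, and define the *moves*
$$S_j=|0\rangle\langle1|_{x_j}\otimes|1\rangle\langle0|_{x_{j+1}}\otimes G_j,\qquad0\le j\le\ell,$$
omitting the factors for $x_0$ and $x_{\ell+1}$. A *configuration* $c$ lists all bits except the flag. The moves define an undirected graph on pairs $(c,p)$.

If the clock has ones at $j_1>\dots>j_s$, put
$$C_x=(G_{j_s-1}\cdots G_0)\cdots(G_{j_1-1}\cdots G_0).$$
Let $y(c)$ be the data obtained by applying $C_x^{-1}$ to the non-clock bits, and write $f(c)=f(y(c))$. Up to reordering disjoint gates, $C_x$ is an initial part of the circuit $\Phi^s$, in which data bits are only moved and read. So $y(c)$ is a selection of bits of $c$ that can be computed without the key.

**Lemma D.5.** *The function $f$ is constant on components of the move graph. The vertices $(c,0)$ and $(c,1)$ are connected if and only if $f(c)=1$.*

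*Proof.* Suppose $S_j$ takes clock $x$ to $x'$. The ones to the left of position $j$ contribute only gates $G_i$ with $i\le j-2$, and these commute with $G_j$. Hence $G_jC_x=C_{x'}$ for $j<\ell$, while $G_\ell C_x=C_{x'}\Phi$.

After undoing $C_x$, the last move thus applies $\Phi$ and the other moves change only the clock. Every clock state is reached from zero by moves with $j<\ell$. So a component consists of all clock states together with one orbit of $\Phi$, on which $f$ is constant.

If $f=1$, then (3) connects the two flag values. If $f=0$, the size of the orbit divides $L$ and is odd. The flip $X_p$ commutes with $\Phi$ and has no fixed points, so it maps this orbit to a different one. ∎

### D.3 Encoding the answer in an eigenbasis

Place all these bits on the side leg of the ladder. Let $W|e\rangle$, $e\in\{0,1\}^\nu$, be the free-fermion eigenbasis of $H_{\rm I}$. The unitary $W$ has an efficiently computable polynomial-size circuit [JM08]. For any truth table $F$, define the basis
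$$\mathcal B_F=\{W|e\rangle\otimes|c\rangle\otimes\mathsf{Had}^{f(c)}|p\rangle\}_{e,c,p},$$
where $\mathsf{Had}$ is the Hadamard gate.

**Lemma D.6.** *There is an absolute constant $R$ such that, for each key, there are nonresonant $H\in\mathcal O_{\mathcal V_R}$ arbitrarily close to $H_{\rm I}$ with eigenbases arbitrarily close to $\mathcal B_F$.*

*Proof.* Consider
$$H=\sum_bJ_bZ_bZ_{b+1}+\sum_b(g_bX_b+\omega_bX_bZ_{b'})-\sum_j\kappa_jX_{b(j)}(S_j+S_j^\dagger),$$
where $b(j)$ is a rung in the support of $S_j$. This lies in $\mathcal O_{\mathcal V_R}$ for a constant $R\ge2$. Write $\omega_*$ for the coefficient $\omega_b$ at the flag, and $\omega$ for the others. The subspaces $f=0$ and $f=1$ are invariant.

*Step 1: three discriminants are nonzero polynomials in the coefficients.* They are:

- $\Delta_1$, for $H$ at $\kappa=0$, $\omega_*=0$, with the flag omitted;
- $\Delta_2$, for $H$ at $\omega_*=0$ on the subspace $f=1$;
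- $\Delta_3$, for $H$ on the whole space.

At $J=\kappa=0$, the eigenvalues are the distinct linear forms $\sum_bs_b(g_b+\omega_bz_b)$ with $s_b,z_b=\pm1$. This handles $\Delta_1$ and $\Delta_3$.

For $\Delta_2$, set $J=0$. The operators $X_b=s_b$ are then conserved. Up to signs of the coefficients, each block is $\sum_bs_bg_b+K$, where
$$K=\sum_b\omega_bZ_{b'}-\sum_j\kappa_j(S_j+S_j^\dagger).$$
The $g_b$ can separate different blocks. It therefore suffices to show that $K$ has simple spectrum on $f=1$ for some coefficients, and hence for generic ones.

Take all $\kappa_j=\kappa$. In the sector $X_p=\pm1$, the level continuing $|c\rangle$ is a power series $E_c^\pm(\kappa)$ whose coefficients are rational functions of $\omega$. Different $c$ have different constant terms. To compare $E_c^+$ and $E_c^-$, choose $\omega$ with distinct unperturbed levels and with $c$ lowest. For small $\kappa>0$, the two series are then the ground energies on the component of $c$.

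In the $+$ sector, every edge has entry $-\kappa$. In the $-$ sector, the edges that flip the flag change sign, and by Lemma D.5 some cycle contains an odd number of them. The Perron–Frobenius theorem gives $E_c^->E_c^+$. So some coefficient of $E_c^--E_c^+$ is a nonzero rational function of $\omega$. For generic $\omega$ and small $\kappa>0$, all levels are distinct.

*Step 2: choosing the coefficients.* The three polynomials have rational coefficients, so they do not vanish at algebraically independent values. We choose such values in three rounds: first $(J,g,\omega)$ close to $(1,1,0)$, then $\kappa$ sufficiently small, then $\omega_*$ sufficiently small.

At $\kappa=0$ and $\omega_*=0$, each $c$ carries an Ising chain close to $H_{\rm I}$. The tridiagonal Majorana matrix of $H_{\rm I}$ has simple spectrum, so the free-fermion eigenvectors of this chain are close to the $W|e\rangle$. Since $\Delta_1\ne0$, the flag is the only degeneracy.

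On $f=0$, the operator $H$ preserves each component of the move graph, tensored with the main leg. Such a component contains each $c$ at most once. Its unperturbed spectrum is thus simple, and its eigenvectors stay close to $W|e\rangle|c\rangle|p\rangle$.

On $f=1$ at $\omega_*=0$, the operator $H$ commutes with $X_p$, and each $X_p$ sector has simple unperturbed spectrum. For small $\kappa$, its eigenvectors are close to $W|e\rangle|c\rangle|\pm\rangle$. Since $\Delta_2\ne0$, they stay close for sufficiently small $\omega_*$.

*Step 3: removing resonances.* Since $\Delta_3\ne0$, the eigenbasis is stable under a further small perturbation. It remains to see that nonresonant Hamiltonians are dense in $\mathcal O_{\mathcal V_R}$. On each rung, define two virtual qubits by
$$(\tilde X,\tilde Z)=(X\otimes X,\ X\otimes Z)\qquad\text{and}\qquad(\tilde X,\tilde Z)=(Z\otimes Y,\ Y\otimes Y).$$
Order them along the ladder. Every string of their path family occupies at most two adjacent rungs and acts nontrivially on both legs. So Lemma B.2 applies. ∎

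*Proof of Theorem D.2(1).* We first check the gap. Write $A=A_0+\sum_{Q\ne I}A_Q\otimes Q$, where $Q$ ranges over side-leg strings. Then
$$\|[A,H_{\rm I}]\|_2^2=\|[A_0,H_{\rm I}]\|_2^2+\sum_Q\|[A_Q,H_{\rm I}]\|_2^2.$$
The first term is four times the Laplacian form of a path on $n-1$ vertices, evaluated on the coefficients of $A_0$. It is at least $16\|A_0\|_2^2/n^2$ when $A\perp H_{\rm I}$.

Each $A_Q$ is traceless and supported on $2R$ consecutive sites. Suppose an operator supported on sites at most $b<\nu$ commutes with $H_{\rm I}$. The part of the commutator containing $Z_{b+1}$ shows that it commutes with $Z_b$. It then commutes with $[H_{\rm I},Z_b]\propto Y_b$, so it acts trivially on site $b$. By induction it is a scalar. The mirror argument covers supports at the right end.

There are finitely many types of window, so $\|[A_Q,H_{\rm I}]\|_2\ge c_R\|A_Q\|_2$ for a constant $c_R>0$. Hence $\pi_{H_{\rm I}}\ge16/n^2$ for large $n$. A perturbation of norm $2^{-n}$ leaves a gap of at least $8/n^2$.

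Now suppose a tester makes $q=\operatorname{poly}(n)$ queries. Let $U_F$ be diagonal in $\mathcal B_F$ with independent uniform phases. In a fixed eigenbasis, the acceptance probability is a trigonometric polynomial in the eigenphases. Its frequency vectors have $\ell^1$ norm at most $2q<d$, so none is a nonzero constant vector. For nonresonant $H$, its average over $t$ therefore converges, as $T\to\infty$, to its average over independent phases. By Lemma D.6, the tester accepts $U_F$ with probability at least $2/3$ for every key.

Suppose instead that $F$ is uniform. Each $f(c)$ is unbiased, because $L$ is odd and complementing $F$ complements $f$. Equation (2) then gives the commutator hypothesis of Lemma B.5. Changing one entry of $F$ affects at most a fraction $L2^{-m}$ of the configurations. Including the phases,
$$\sum_ic_i^2\le4L^22^{-m}+4/d=O(n^{-k-2}).$$
So $U_F$ is far from $\mathcal E(\mathcal P_k)$ with probability $1-o(1)$, and is accepted with probability at most $1/3+o(1)$.

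Finally, the acceptance probability is unchanged if the phases are $2q$-wise independent uniform $2^r$th roots of unity, with $2^r>2q$. A random polynomial of degree less than $2q$ over $\mathbb F_{2^n}$ supplies these. Given the table of $F$, all the queries can thus be simulated in polynomial time with negligible error. This contradicts Assumption D.1. ∎

### D.4 Hardness at exponential times

Without geometric locality, many terms can read the same input bit. This allows a model whose eigenphases can be computed efficiently.

*Proof of Theorem D.2(2).* Restrict the gates of Lemma D.3 to $X_p=-1$. They become signed permutation matrices $P_l(y)$ on $\mathbb C^8$ with product $sI$, where $s=(-1)^{F(y)}$. With $\eta=2^{-L}$, define on $\mathbb C^L\otimes\mathbb C^2\otimes\mathbb C^8$
$$h(y)=\sum_{l=0}^{L-1}l\,|l\rangle\langle l|+\eta\sum_{l\in\mathbb Z_L}\left(|l+1\rangle\langle l|\otimes X^{[l=L-1]}\otimes P_l(y)+\text{h.c.}\right).$$
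Let $j_\pm$ be the $L\times L$ ring matrix with diagonal entries $l$ and hopping $\eta$, except that the last link is $\pm\eta$. Conjugation by $\mathcal G=\bigoplus_lP_{l-1}\cdots P_0$ turns $h(y)$ into $j_\pm\otimes I_8$ on the subspace $sX=\pm1$.

Write the eigenvalue of $j_\pm$ near $l$ as $\alpha_l\pm\beta_l$. The two characteristic polynomials differ by a constant of modulus $4\eta^L$. Evaluating them at $\alpha_0+\beta_0$ shows that $\beta:=|\beta_0|=2^{-\Theta(L^2)}$. The eigenvectors of $j_\pm$ are within $O(\eta)$ of the site basis, and $D_s=\bigoplus_l(\alpha_l+s\beta_lX)$ commutes with $\mathcal G$. Hence $h(y)=SD_sS^\dagger$ for a unitary $S$ with $\|S-I\|=O(L\eta)$. Duhamel's formula gives
$$\|e^{-i\tau(h(y)+\beta Z)}-e^{-i\tau(D_s+\beta Z)}\|=O(L\eta)\qquad\text{for }|\tau|=O(1/\beta).\tag{4}$$

Let $K$ be the fermionic second quantization of $h(y)+\beta Z$, controlled on $m$ qubits holding $y$. Define $\widetilde K_F$ in the same way from $D_s+\beta Z$. It depends only on the table of $F$. Ordering the sites as $0,L-1,1,L-2,\dots$, the Jordan–Wigner transformation gives $K$ Pauli weight at most $49$. Add qubit $0$, so that $n=16L+m+1$, and set
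$$H=Z_0+X_0\otimes(I+\beta^2K),\qquad T=\lceil\pi/\beta^3\rceil=2^{O(n^2)}.$$
For $A=aZ_0+X_0\otimes B$, we have $[A,X_0+Z_0]=2iY_0\otimes(a-B)$. So $X_0+Z_0$ has gap at least $4$ in $\mathcal V_*$. Since $\|K\|=O(L^2)$, we get $\pi_H\ge3$ and $\|H\|\le2$ for large $L$.

On the eigenspace $K=e$, the Hamiltonian $H$ has eigenvalues $\pm\sqrt2(1+\beta^2e/2)+O(\beta^4e^2)$. Its axis is within $O(\beta^2|e|)$ of that of $X+Z$. Second quantization multiplies the error in (4) by at most $16L$. Therefore, for all $t\le T$, the evolution $e^{-iHt}$ is within $2^{-\Omega(L)}$ in operator norm of
$$U_F(t)=\exp\left(-it\,(X_0+Z_0)\otimes(I+\beta^2\widetilde K_F/2)\right).$$
This unitary can be implemented efficiently from the table of $F$. After computing $s$, it is a product of constant-size gates whose angles need only polynomially many bits.

Now let $F$ be uniform, and put $\theta=\beta^3t$. Fix an eigenvalue of $X_0+Z_0$. For $s=\pm1$, the single-particle evolutions at site $0$ have the form $e^{-i\theta\sigma_\pm}$ up to a phase, with anticommuting Hermitian unitaries $\sigma_\pm$. Their group commutator $u$ has $\det((I+u)/2)=1-\sin^4\theta$, and it occurs eight times.

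The second quantization of any unitary $v$ has normalized trace $\det((I+v)/2)$, and the other sites contribute factors of modulus at most one. So the many-body evolutions for $s=\pm1$ have squared commutator norm at least
$$2-2(1-\sin^4\theta)^8.$$
This is at least $1$ for $\theta\in[\pi/5,4\pi/5]$. At each such $t$, Lemma B.5 applies with $\sum c_i^2=4\cdot2^{-m}$, and $U_F(t)$ is far from $\mathcal E(\mathcal P_k)$ with probability $1-o(1)$.

These times have probability $3/5-o(1)$. A tester thus accepts $U_F(t)$ with probability at most $\frac25+\frac35\cdot\frac13+o(1)=\frac35+o(1)$ for uniform $F$. It accepts with probability at least $\frac23-o(1)$ for pseudorandom $F$. This contradicts Assumption D.1. ∎

## References

- [ACC+26] R. R. Allen, M. C. Caro, Y. Chen, T. Gur, A. Lowe. The power of time reversal in Hamiltonian property testing. arXiv:2610.04996.
- [ADE24] S. Arunachalam, A. Dutt, F. Escudero Gutiérrez. Testing and learning structured quantum Hamiltonians. arXiv:2411.00082.
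- [BC92] M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.* 21, 1992.
- [BCO24] A. Bluhm, M. C. Caro, A. Oufkir. Hamiltonian property testing. arXiv:2403.02968.
- [BPR12] A. Banerjee, C. Peikert, A. Rosen. Pseudorandom functions and lattices. *EUROCRYPT*, 2012.
- [CCH26] C. Cedillo Vayson de Pradenne, J. Cotler, H.-Y. Huang. Learning Hamiltonians at long times. arXiv:2606.05690.
- [CSM+25] L. Cui, T. Schuster, L. Mao, H.-Y. Huang, F. Brandão. Random unitaries from Hamiltonian dynamics. arXiv:2510.08434.
- [ELZ26] F. Escudero Gutiérrez, J. Lee, S. Zur. Hamiltonian locality testing and certification do not achieve the Heisenberg limit. arXiv:2610.03205.
- [HLM17] A. Harrow, C. Lin, A. Montanaro. Sequential measurements, disturbance and property testing. *SODA*, 2017.
- [JM08] R. Jozsa, A. Miyake. Matchgates and classical simulation of quantum circuits. *Proc. R. Soc. A* 464, 2008.
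- [Kat66] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.
- [Kit01] A. Kitaev. Unpaired Majorana fermions in quantum wires. *Physics-Uspekhi* 44, 2001.
- [KK26] A. Kale, J. Kallaugher. Hamiltonian property testing via block encoding. arXiv:2611.41431.
- [LPC26] W. Lee, S. Pilatowsky-Cameo, S. Choi. Sustained growth of quantum circuit complexity in many-body Hamiltonian dynamics. arXiv:2609.26885.
- [Mar90] N. Margolus. Parallel quantum computation. In *Complexity, Entropy and the Physics of Information*, 1990.
- [MCSH25] L. Mao, L. Cui, T. Schuster, H.-Y. Huang. Random unitaries that conserve energy. arXiv:2510.08448.
- [PR93] R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris* 316, 1993.
- [RR97] A. Razborov, S. Rudich. Natural proofs. *J. Comput. Syst. Sci.* 55, 1997.
- [War68] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS* 133, 1968.
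- [Zha12] M. Zhandry. Secure identity-based encryption in the quantum random oracle model. *CRYPTO*, 2012.
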